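# Partially Collapsed Latent Dirichlet Allocation: how much faster can a massively parallel sampler be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Terenin, Magnusson, Jonsson and Draper showed, using a bivariate $t$ distribution, that a partially collapsed Gibbs sampler can converge arbitrarily faster than a fully collapsed one. We study how far this extends to Latent Dirichlet Allocation (LDA), comparing the usual fixed-order samplers by the number of iterations they need to converge in $L^2$. We first prove a limit. If documents have at most $L$ tokens and all Dirichlet parameters are at least $\varepsilon\le1$, then partial collapsing gains at most a factor $O(L\varepsilon^{-8})$, and not collapsing at all gains at most $O(\varepsilon^{-7})$. These bounds hold for every scan order and any number of documents, word types and topics. We then show that the gain can be unbounded when the topic prior shrinks. On a corpus of $N$ one-word documents, with $N+1$ topics and $\beta\le N^{-8}$, the partially collapsed sampler needs $\Theta(N)$ iterations, while the fully collapsed sampler needs $\Theta(N^2)$ in every fixed order. A gain of order $N$ is the largest possible for bounded document length and fixed $\alpha$.

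## 1 Introduction

LDA [1] describes a corpus by assigning a topic $z_i$ to each of its $N$ tokens. Document $d$ has topic proportions $\theta_d\sim\mathrm{Dir}(\alpha)$, and topic $k$ has word probabilities $\phi_k\sim\mathrm{Dir}(\beta)$. A token draws its topic from the proportions of its document, and then draws its word from that topic. We write $\pi$ for the posterior of $z=(z_1,\dots,z_N)$. Table 1 collects the notation.

| Symbol | Description | Symbol | Description |
|---|---|---|---|
| $N$ | Number of tokens | $m_{d,k}$ | Tokens of document $d$ in topic $k$ |
| $K\ge 2$ | Number of topics | $n_{k,v}$ | Tokens of word type $v$ in topic $k$ |
| $V$ | Number of word types | $n_{k,\bullet},\ \beta_\bullet$ | Sums over $v$ |
| $L$ | Largest document length | $\alpha_*$ | $\min\{1,\min_k\alpha_k\}$ |
| $d(i),v(i)$ | Document and word of token $i$ | $\varepsilon$ | $\min\{\alpha_*,\min_v\beta_v\}$ |

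*Table 1. Notation. A superscript $-i$ removes token $i$ from a count.*

There are three standard Gibbs samplers for $\pi$.

- The *fully collapsed* sampler [2] integrates out $\Theta=(\theta_d)$ and $\Phi=(\phi_k)$, and updates one token at a time.
- The *partially collapsed* sampler [3, 4] keeps $\Phi$, and treats documents in parallel. Pólya Urn LDA [5] is a sparse approximation to it.
- The *uncollapsed* sampler keeps both, and treats all tokens in parallel.

Parallelism is usually expected to cost iterations. Terenin et al. [5, Appendix A] observed that the classical argument for this does not apply to LDA, and gave an example in which it saves arbitrarily many. Their example is not a topic model, and its coordinates remain dependent given the retained parameter. It leaves open whether the effect occurs in LDA, and how large it can be there.

Our contribution has two parts.

1. **A limit.** For every corpus and scan order, the $L^2$ convergence time of the fully collapsed sampler is at most $O(\min\{N,\varepsilon^{-7}\})$ times that of the uncollapsed sampler. For the partially collapsed sampler, the same holds with an additional factor $L/\alpha_*$ (Theorem 3.4).
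2. **An example.** With one-word documents, $K=N+1$ and polynomially small $\beta$, the partially collapsed sampler gains a factor $\Theta(N)$, which matches the limit. Pólya Urn LDA gains $\Omega(N/\log N)$ in total variation on the same corpus (Theorem 4.2).

## 2 Previous Work

*Collapsing.* Liu [6] gave the classical comparison between collapsed and uncollapsed samplers, and Newman et al. [3] set aside partial collapsing for LDA as slower. Magnusson et al. [4] described the comparison for LDA as an open question, and found the two samplers close in experiments. For random scans the ordering favors collapsing: see Ascolani, Manildo and Zanella [7] for mixtures, and Mak and Hobert [8] in general. For fixed orders, [8] shows that a collapsed sampler inherits the existence of a spectral gap.

*Scan order.* Gaitonde and Mossel [9] proved that a fixed order loses at most a factor $O(N^2)$ in spectral gap per update against a random scan. See also Kwon [10]. With the Efron–Stein inequality, this bounds the advantage of the uncollapsed sampler by $O(N^2)$, which is the best earlier bound we know for arbitrary corpora. The loss is constant when each coordinate interacts with boundedly many others [11], but in collapsed LDA all tokens interact. The factor $N^2$ is attained by the hard-core model on a complete graph, an example of Roberts and Rosenthal [12]. Our examples embed their chain in an LDA posterior on which a parallel sampler avoids the slowdown.

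*Mixing for LDA.* Jonasson [13, 14] gave corpora on which Gibbs sampling mixes quickly, and others on which it mixes exponentially slowly. Our comparison assumes nothing about mixing and applies in both situations.

*Techniques.* Lemma 3.7 adapts the constrained Poincaré inequality of Martinelli and Toninelli [15, Theorem 2]. We use their martingale decomposition, and control the error by a different argument so that it does not grow with $N$ or $K$. Lemma 3.9 uses a form of Gao's union bound for projections [16], which we derive from a forward and a backward martingale, in the manner of Lyons and Zheng [17].

## 3 The Bound

We number the tokens in the order in which the fully collapsed sampler visits them. This order is arbitrary.

**Algorithm 3.1 (Fully Collapsed Sampler, kernel $S$).** For $i=1,\dots,N$, set $z_i=k$ with probability proportional to
$$
\frac{(m^{-i}_{d(i),k}+\alpha_k)\,(n^{-i}_{k,v(i)}+\beta_{v(i)})}{n^{-i}_{k,\bullet}+\beta_\bullet}. \tag{1}
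$$

**Algorithm 3.2 (Partially Collapsed Sampler, kernel $R$).** Draw $\phi_k\sim\mathrm{Dir}(n_k+\beta)$ for all $k$. Then visit each token once, in any fixed order, and set $z_i=k$ with probability proportional to $\phi_{k,v(i)}(m^{-i}_{d(i),k}+\alpha_k)$.

**Algorithm 3.3 (Uncollapsed Sampler, kernel $U$).** Draw $\Theta$ and $\Phi$ given $z$. Then, independently for all $i$, set $z_i=k$ with probability proportional to $\theta_{d(i),k}\phi_{k,v(i)}$.

### 3.1 Notation

We regard all three as Markov chains on $z$. For a kernel $P$, let $\|P\|$ be its operator norm on the mean-zero functions in $L^2(\pi)$. Its *convergence time* is
$$
\tau(P)=\min\{t\ge1:\|P^t\|\le 1/2\}.
$$
The letters $C$ and $c_0$ denote positive absolute constants, which may change between occurrences.

The kernel $U$ is reversible and positive semidefinite. Its spectral gap $\gamma=1-\|U\|$ satisfies
$$
\gamma\operatorname{Var}_\pi F\le \mathbb E\operatorname{Var}(F\mid\Theta,\Phi) \tag{2}
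$$
for every function $F$ of $z$, with equality for some nonconstant $F$.

The variance of $f$ after one fully collapsed sweep from $z$ is
$$
\mathcal Vf(z)=S(f^2)(z)-(Sf(z))^2 .
$$
By stationarity, $\mathbb E_\pi\mathcal Vf=\|f\|^2-\|Sf\|^2$.

Each count in (1) corresponds to a *cell*, which is a set of pairs $(i,k)$ with a fixed topic $k$. In a *document cell*, $i$ ranges over one document. In a *word cell*, it ranges over one word type. In a *topic cell*, it ranges over all tokens. Cells of different kinds are treated as distinct, so every pair lies in exactly three cells. For $0\le i\le N$, let
$$
s_c(i)=\#\{j>i:(j,z_j)\in c\}.
$$

We can now state the main result.

**Theorem 3.4 (Limit on the Gain from Parallel Sampling).** Let $M=\min\{N,\varepsilon^{-7}\}$. For every corpus, all positive priors and all fixed scan orders,
$$
1-\|S\|\ge\frac{\gamma}{CM},\qquad \tau(S)\le CM\,\tau(U),\qquad \tau(S)\le C\,\frac{L}{\alpha_*}\,M\,\tau(R).
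$$

### 3.2 Intuition

Given $\Theta$ and $\Phi$, the topic indicators are independent. By (2), it is therefore enough to show that one sweep forgets a constant fraction of any independent initialization. To do this, we compare sweeps whose starting points differ at one token.

The first difficulty is that removing a token from a nearly empty cell can change the sweep drastically. Adding a token is milder. It attracts other tokens, and each arrival dilutes its influence. So we compare both sweeps with a third, in which the token supports both topics at once.

The second difficulty is that very many tokens may be candidates to enter the same nearly empty cell, and their influences then add up. Under a product measure, however, a cell with many likely entrants is rarely nearly empty. We show that these moves can be left out.

### 3.3 Forgetting in one sweep

**Definition 3.5 (Bridging Sweep).** Fix $z$. A *move* is a pair $g=(i,k')$ with $k'\ne k=z_i$, and we write $i(g)=i$. Its three cells are the document cell and the word cell containing $(i,k')$, and the topic cell of $k$. We write $c\in g$ for these.

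The *bridging sweep* $S_g$ is Algorithm 3.1 started from $z$, with one change. During updates $1,\dots,i-1$, token $i$ is counted in the document and word cells of both $k$ and $k'$, and in no topic cell.

The law of this sweep depends only on $i$, $z_{-i}$ and the unordered pair $\{k,k'\}$. The next two lemmas address the two difficulties above. We prove them in Appendices A and B.

**Lemma 3.6 (Total Influence).** Fix $z$, and let the moves have weights $w_g\ge0$ such that
$$
\sum_{g:\ c\in g,\ i(g)>j}w_g\le A\,(1+s_c(j)) \tag{3}
$$
for every cell $c$ and every $0\le j\le N$. Then for every $f$,
$$
\sum_g w_g\,\big(S_gf(z)-Sf(z)\big)^2\le CA\varepsilon^{-7}\,\mathcal Vf(z).
$$

Now let $q=q_1\otimes\dots\otimes q_N$ be a product measure on assignments, and put $\mu_c(i)=\mathbb E_q s_c(i)$. Call a document or word cell *depleted at $i$* if
$$
\mu_c(i)\ge240\quad\text{and}\quad s_c(i)<\mu_c(i)/4 .
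$$
Let $\chi_{i,k}$ be the indicator that neither the document cell nor the word cell containing $(i,k)$ is depleted at $i$. It depends only on $z_{i+1},\dots,z_N$. Write $z^{i\to k}$ for $z$ with $z_i$ replaced by $k$.

**Lemma 3.7 (Constrained Poincaré Inequality).** For every $F$, we have $\operatorname{Var}_qF\le8\,\mathcal E(F)$, where
$$
\mathcal E(F)=\sum_i\sum_{k\ne k'}q_i(k)q_i(k')\,\mathbb E_q\Big[\chi_{i,k}\chi_{i,k'}\big(F(z^{i\to k})-F(z^{i\to k'})\big)^2\Big].
$$

**Theorem 3.8 (Forgetting).** For every corpus, every product measure $q$ and every $f$,
$$
\operatorname{Var}_q(Sf)\le C\varepsilon^{-7}\,\mathbb E_q\mathcal Vf .
$$

*Proof.* The move $(i,k')$ at $z^{i\to k}$ and the move $(i,k)$ at $z^{i\to k'}$ have the same bridging sweep. In $\mathcal E(Sf)$, add and subtract the expectation of $f$ under this sweep. Using $(x+y)^2\le2x^2+2y^2$ and the symmetry between $k$ and $k'$, we get
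$$
\mathcal E(Sf)\le4\,\mathbb E_q\sum_g w_g\big(S_gf(z)-Sf(z)\big)^2,\qquad w_{(i,k')}=q_i(k')\chi_{i,k'} .
$$

We check (3) with $A=241$. The moves of one token have total weight at most 1, so for a topic cell the left side of (3) is at most $s_c(j)$. For a document or word cell, let $i>j$ be the first token contributing positive weight, if there is one. Then $c$ is not depleted at $i$, and the left side is at most
$$
1+\mu_c(i)\le241+4s_c(i)\le241(1+s_c(j)).
$$
Lemmas 3.6 and 3.7 complete the proof. ∎

### 3.4 The partially collapsed sampler

Algorithm 3.2 is sequential within each document and need not be reversible. We bound its autocorrelations at all lags.

**Lemma 3.9 (Lower Bound for Partial Collapsing).** We have $\tau(R)\ge\alpha_*/(50L\gamma)$.

*Proof.* Let $F$ have mean 0 and norm 1, and attain equality in (2). We work in $L^2$ of the posterior of $(z,\Phi)$.

*Smoothing.* Let $U_d$ be the operator that redraws $\theta_d$ and then all indicators of document $d$, keeping $\Phi$ fixed. Documents are independent given $\Phi$. Hence the $U_d$ commute, are self-adjoint with spectrum in $[0,1]$, and satisfy $\langle F,(I-\prod_dU_d)F\rangle=\gamma$.

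Put $B=\sum_d(I-U_d)$, and let $G=\mathbf 1_{[0,1]}(B)F$ be the spectral projection of $F$. For numbers $a_d\in[0,1]$ we have $1-\prod a_d\ge\frac12\min\{1,\sum(1-a_d)\}$. Therefore
$$
\langle G,BG\rangle+\|F-G\|^2\le2\gamma. \tag{4}
$$

*One update.* Fix $i$, $z_{-i}$ and $\Phi$. Write $d=d(i)$, $\varphi_k=\phi_{k,v(i)}$, $y_k=m^{-i}_{d,k}+\alpha_k$ and $Z=\sum_k\varphi_ky_k$. The conditional law of $z_i$ is $p_k=\varphi_ky_k/Z$.

Take two copies of $z_i$ that are independent given $\theta_d$ as well. If $x_l\sim\mathrm{Gamma}(y_l,1)$ are independent, the probability that the copies equal $k$ and $k'\neq k$ is
$$
\mathbb E\,\frac{\varphi_kx_k\,\varphi_{k'}x_{k'}}{Z\sum_l\varphi_lx_l}\ \ge\ \frac{p_kp_{k'}\,Z}{Z+\varphi_k+\varphi_{k'}}\ \ge\ \frac{\alpha_*}2\,p_kp_{k'} .
$$
The first inequality follows by absorbing $x_kx_{k'}$ into the Gamma densities and applying Jensen's inequality. The second uses $\varphi_k+\varphi_{k'}\le Z/\alpha_*$. A variance is half the mean squared difference of two independent copies, so
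$$
\mathbb E\operatorname{Var}(G\mid z_{-i},\Phi)\le\frac2{\alpha_*}\mathbb E\operatorname{Var}(G\mid z_{-i},\theta_d,\Phi)\le\frac2{\alpha_*}\langle G,(I-U_d)G\rangle .
$$
Also $\mathbb E\operatorname{Var}(G\mid z)\le\|G-F\|^2$. By (4), the expected conditional variances of $G$ over the $N+1$ Gibbs steps of one iteration sum to at most $4L\gamma/\alpha_*$.

*Many updates.* Run $t$ iterations from stationarity, and let $Y_0,\dots,Y_T$ be the successive values of $(z,\Phi)$, where $T=t(N+1)$. Let $D_j$ be $G$ minus its conditional expectation given the variables held fixed in step $j$. Then
$$
G(Y_T)-G(Y_0)=\sum_jD_j(Y_j)-\sum_jD_j(Y_{j-1}).
$$
The first sum consists of martingale differences. So does the second in reversed time, because each Gibbs step is reversible. Each sum therefore has second moment at most $4tL\gamma/\alpha_*$, and
$$
\|F(Y_T)-F(Y_0)\|\le4\sqrt{tL\gamma/\alpha_*}+2\sqrt{2\gamma}\le7\sqrt{tL\gamma/\alpha_*}.
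$$
The square of the left side is $2-2\langle F,R^tF\rangle$. Thus $\|R^t\|\ge1-25tL\gamma/\alpha_*$. ∎

### 3.5 Convergence times

*Proof of Theorem 3.4.* We claim that
$$
\mathbb E\operatorname{Var}(Sf\mid\Theta,\Phi)\le CM\big(\|f\|^2-\|Sf\|^2\big). \tag{5}
$$
With $\varepsilon^{-7}$ in place of $M$, this follows by applying Theorem 3.8 to the law of $z$ given $(\Theta,\Phi)$ and averaging.

For the factor $N$, put $f_N=f$ and $f_{i-1}=\mathbb E_\pi[f_i\mid z_{-i}]$. Then $f_0=Sf$, and by Pythagoras
$$
\sum_j\|f_j-f_{j-1}\|^2=\|f\|^2-\|Sf\|^2 .
$$
The operators $\Pi_i=\mathbb E[\,\cdot\mid z_{\le i},\Theta,\Phi]-\mathbb E[\,\cdot\mid z_{<i},\Theta,\Phi]$ are mutually orthogonal projections. Since $f_{i-1}$ does not depend on $z_i$, conditional independence gives $\Pi_if_{i-1}=0$. The left side of (5) is therefore
$$
\sum_i\Big\|\sum_{j<i}\Pi_i(f_j-f_{j-1})\Big\|^2\le N\sum_{j}\sum_i\|\Pi_i(f_j-f_{j-1})\|^2\le N\sum_j\|f_j-f_{j-1}\|^2 .
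$$
This proves (5).

Applying (2) to $Sf$, for mean-zero $f$, now gives $\|S\|^2\le CM/(CM+\gamma)$. This implies the first assertion and $\tau(S)\le CM/\gamma$. The other two follow from $\tau(U)\ge1/(2\gamma)$ and Lemma 3.9. ∎

## 4 Separation Results

When $\beta_\bullet$ is small, an empty topic accepts any word, while a topic holding one token rejects all other words. We use this to reproduce the chain of Roberts and Rosenthal [12].

Let $H_p$ be the following kernel on $\{0,1,\dots,N\}$. For $i=1,\dots,N$ in turn, if the state is $0$ or $i$, reset it to $i$ with probability $p$ and to $0$ otherwise. Its slow mixing is known [9, 12]. We need it in the following form.

**Lemma 4.1 (Slow Eigenfunction).** For large $N$ and $p\in[1/2,2/3]$, the kernel $H_p$ has a complex eigenfunction $f$ with eigenvalue $\lambda\ne1$ such that $|\lambda|=1-O(N^{-2})$ and $|f|=1+O(N^{-2})$ everywhere.

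*Proof.* Let $\mathbb P(\xi=j)=p(1-p)^j$ for $j\ge0$. From $i\ge1$, the chain moves to $i+\xi$ if this is at most $N$, and to 0 otherwise. From 0 it moves as it does from 1.

The function $h(s)=\log\mathbb Ee^{s\xi}=s\,\mathbb E\xi+O(s^2)$ is analytic near 0. For large $N$, the map $s\mapsto(2\pi\mathrm i-h(s))/N$ is a contraction of the disc $|s|\le7/N$. Let $s\ne0$ be its fixed point, and put $\lambda=e^{h(s)}$. Then $\lambda\neq1$ and $e^{Ns}\lambda=1$.

Define $f(j)=e^{sj}$ for $j\ge1$, and $f(0)=e^s$. Since $\xi$ is memoryless,
$$
\mathbb E\big[e^{s(i+\xi)}\mid i+\xi>N\big]=e^{s(N+1)}\lambda=f(0).
$$
Hence $H_pf=\lambda f$.

Finally, $\operatorname{Re}s=-\operatorname{Re}h(s)/N=O(N^{-2})$. The expansion of $h$ then gives $\operatorname{Re}h(s)=O(N^{-2})$, and so $N\operatorname{Re}s=O(N^{-2})$. Both estimates follow. ∎

Pólya Urn LDA [5] is Algorithm 3.2 with $\phi_k$ replaced by a normalized vector of independent $\mathrm{Pois}(n_{k,v}+\beta_v)$ variables, conditioned to be nonzero. If a word has weight zero in every topic, we let its tokens keep their topics.

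**Theorem 4.2 (Linear Separation).** Take $N$ one-word documents with distinct words, $V=N$, $K=N+1$, any symmetric $\alpha$, and symmetric $\beta\le N^{-8}$. For every fixed scan order, as $N\to\infty$,
$$
\tau(R)=\Theta(N),\qquad\tau(S)=\Theta(N^2).
$$
From every start, both $R$ and Pólya Urn LDA are within $o(1)$ of $\pi$ in total variation after $O(N\log N)$ iterations. From any start with all tokens in distinct topics, $S$ needs $\Omega(N^2)$ sweeps to come within $1/4$.

*Proof.* All scan orders are equivalent by symmetry. The value of $\alpha$ affects none of these chains, so take $\alpha=1$. Let $\Omega_0$ be the set of assignments with all tokens in distinct topics, and let $\pi_0$ be uniform on $\Omega_0$.

*The fully collapsed sampler.* In (1), a topic containing no other token has weight $1/N$, and every other topic has weight at most $\beta$. Let $S_0$ be the sweep in which each token chooses uniformly among the topics containing no other token. The rows of $S$ and $S_0$ differ by at most $N^3\beta$ in total variation.

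One sweep of $S_0$ always ends in $\Omega_0$, so stationarity gives $\pi(\Omega_0)\ge1-N^3\beta$. By symmetry, $\pi$ is then within $N^3\beta$ of $\pi_0$.

On $\Omega_0$, each update of $S_0$ moves the token to the one empty topic with probability $1/2$. This preserves $\pi_0$. The index of the token in topic 1, taken to be 0 if there is none, evolves by $H_{1/2}$. Regard the eigenfunction $f$ of Lemma 4.1 as a function of this index, and set it to zero off $\Omega_0$. As $\lambda\ne1$, its mean under $\pi_0$ is zero.

Choose $c_0$ so that $|\lambda|^t\ge3/4$ for $t\le c_0N^2$. For these $t$ and all $z\in\Omega_0$,
$$
S^tf(z)-\mathbb E_\pi f=\lambda^tf(z)+O(N^5\beta).
$$
Thus $\|S^t\|\ge3/4-o(1)$, and $S^t(z,\cdot)$ is at distance at least $3/8-o(1)$ from $\pi$.

*Approximating the parallel samplers.* We couple the Dirichlet draw $\Phi$ with a simpler matrix $\Phi^0$.

- For an occupied topic, write $\phi_k=(1-b)\phi_k^0+b\phi_k'$. Here $\phi^0_k$ is uniform on the simplex of the topic's current words, $\phi_k'\sim\mathrm{Dir}(\beta)$, and $b\sim\mathrm{Beta}(N\beta,n_{k,\bullet})$.
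- For an empty topic, let $\phi^0_k$ be the point mass at a word drawn from $\phi_k$. This word is uniformly distributed.

In both cases $\mathbb E\|\phi_k-\phi_k^0\|_1\le2N\beta$. In the second case this follows from $\mathbb E\sum_v\phi_{k,v}^2=(1+\beta)/(1+N\beta)$.

Except with probability at most $N^2\sqrt\beta$, every token has $\phi^0_{z_i,v(i)}\ge\sqrt\beta$. On that event, replacing $\Phi$ by $\Phi^0$ changes the law of the new assignment by at most $\sum_k\|\phi_k-\phi_k^0\|_1/\sqrt\beta$. So the rows of $R$ are within $5N^2\sqrt\beta\le5N^{-2}$ of those of the kernel that uses $\Phi^0$.

For Pólya Urn LDA, define $\phi^0_k$ for an occupied topic by setting $\beta=0$, and for an empty topic as above. The laws of $\Phi$ and $\Phi^0$ then differ by $O(N^2\beta)$ in total variation.

*Mixing of the approximations.* In both approximating chains, each empty topic picks a uniformly random token. A picked token moves, with probability at least $1/2$, to a topic that picked it. All other tokens stay.

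There is always an empty topic. So a token sharing its topic becomes alone with probability at least $1/(2N)$ in each iteration, and it remains alone afterwards. The chain is therefore in $\Omega_0$ after $4N\log N$ iterations, except with probability $O(1/N)$.

On $\Omega_0$, each token moves to the empty topic with probability exactly $1/(2N)$, and at most one token moves. Identify $\Omega_0$ with the permutations of $N+1$ topics, the empty one being on top. With probability $(N+1)/(2N)$, the chain then makes one step of the shuffle that exchanges the top position with a uniformly random position. Otherwise it stays.

This shuffle of $n$ cards is within $O(e^{-x})$ of uniform in total variation after $n(\log n+x)$ steps, for $x\ge0$ [18, 19]. Take $x=\log n$ and add the approximation errors. After $t_0=\lceil CN\log N\rceil$ iterations, both samplers are within $O(\log N/N)$ of $\pi$, from every start.

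*Convergence times.* With one-word documents, $R$ is the marginal of a two-block Gibbs sampler, so it is reversible. Hence $\|R\|^{t_0}$ is the modulus of an eigenvalue of $R^{t_0}$, and is at most twice the total variation bound just obtained. This gives $\|R\|\le e^{-c_0/N}$ and $\tau(R)=O(N)$.

We have also shown that $\tau(S)=\Omega(N^2)$. Theorem 3.4 gives $\tau(S)\le CN\tau(R)$, so both orders are exact. ∎

The slow function in this example depends on topic labels. The next example shows that a separation from a given start needs neither labels nor many topics.

**Proposition 4.3 (Two Topics).** Take $V$ one-word documents with distinct words, one further document containing each word once, and $K=2$. Start with all tokens in one topic, and observe only the unordered partition of the tokens. For large $V$, there are symmetric $\alpha,\beta>0$, depending on $V$, such that the following hold.

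1. After one iteration of $R$, the partition is within $2/V$ of its posterior in total variation.
2. After $t$ sweeps of $S$, it is farther than $1/4$ from its posterior, for all $t\le c_0V^2$ and every fixed scan order.

*Proof.* Let $\alpha\to0$ and then $\beta\to0$. After the first limit, the long document lies in a single topic under the posterior, and neither sampler moves its tokens. Call this topic 1.

Suppose that $j$ other short documents are in topic 2. The conditional odds of topic 2 for a given short document are
$$
\frac{\beta}{j+V\beta}\cdot\frac{2V-1-j+V\beta}{1+\beta}\ \longrightarrow\ \frac{2V-1}{V}\,\mathbf 1\{j=0\}.
$$
Number the short documents in scan order. In the limit, $S$ becomes $H_p$ on $\{0,\dots,V\}$, with $p=(2V-1)/(3V-1)$. The limiting posterior gives mass $1/(2V)$ to state 0 and is uniform on the other states. By Lemma 4.1, the distance from it is at least $3/8-o(1)$ for $t\le c_0V^2$.

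In the first iteration of $R$, the limit of $\phi_2$ is a point mass at a uniformly random word $v$. The short document containing $v$ moves with probability $\mathbb E(1+\phi_{1,v})^{-1}\ge1-1/V$, and nothing else moves. The limiting distance is therefore at most $1/V$.

For fixed $V$, only finitely many times and orders are involved. So both claims hold for suitable positive $\alpha$ and $\beta$. ∎

## 5 Discussion

The effect identified in [5] does occur in LDA. For bounded document length and fixed $\alpha$, its worst-case size is of order exactly $N$. With $\beta$ fixed as well, it is bounded by a constant. In that regime the benefit of a massively parallel sampler must come, up to this constant, from the time taken by each iteration.

The dependence on the prior cannot be removed. Taking $\alpha=1$ and $\beta=N^{-8}$ in Theorem 4.2 shows that the factor $\varepsilon^{-7}$ in Theorem 3.4 cannot be replaced by $o(\varepsilon^{-1/8})$. We have not determined the best exponent, or whether the factor $L$ is needed.

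Our constants are large, so the bounds describe scaling and are not numerical guidance. They also count iterations only. In Theorem 4.2 a dense $\Phi$ has order $N^2$ entries, and drawing all of them would offset the gain in total work. The Pólya urn matrix there has only $O(N)$ nonzero entries in expectation.

## Appendix A: Total Influence

We prove Lemma 3.6. Let $x=(x_1,\dots,x_N)$ be the output of the ordinary sweep from $z$. All expectations refer to this sweep, and $\mathbb E_j$ conditions on $x_{<j}$. Put
$$
\ell_c(j)=\#\{j'<j:(j',x_{j'})\in c\},\qquad b_c(j)=1+\ell_c(j)+s_c(j).
$$
The count of cell $c$ used in update $j$ is $b_c(j)-1$.

At an update $j<i(g)$, the bridging sweep multiplies the weight of topic $l$ by
$$
r^g_j(l)=\prod_{c\in g:\ (j,l)\in c}(1+u_{c,j}).
$$
For a document or word cell, $1/u_{c,j}$ is the count plus the prior parameter. For the topic cell, it is the count minus one plus $\beta_\bullet$, and $s_c(j)\ge1$ because of token $i(g)$. In all cases,
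$$
0\le u_{c,j}\le\min\Big\{\frac1{\ell_c(j)+\varepsilon},\ \frac2{\varepsilon\,b_c(j)}\Big\}.
$$
The product has at most two factors, since the topic cell belongs to a different topic from the other two. As $u+u'+uu'\le(2/\varepsilon)(u+u')$ for $0\le u,u'\le1/\varepsilon$, we get
$$
0\le r_j^g(l)-1\le\frac4{\varepsilon^2}\sum_{c\in g:\ (j,l)\in c}\frac1{b_c(j)}. \tag{6}
$$

Set $r_j^g=1$ for $j\ge i(g)$, and put $\bar r_j^g=\mathbb E_jr_j^g(x_j)\ge1$. The likelihood ratio of the bridging sweep to the ordinary one is the final value of the martingale
$$
\Lambda^g_j=\prod_{j'\le j}r^g_{j'}(x_{j'})/\bar r^g_{j'} .
$$

**Lemma A.1 (Second Moment).** The maximum $\Lambda^g_*=\max_j\Lambda_j^g$ satisfies $\mathbb E(\Lambda^g_*)^2\le4(42/\varepsilon)^3$.

*Proof.* Define the increasing function
$$
\Psi(u)=\frac{(1+u)^2}{1+2u}\big(1+\min\{1,u^2\}\big),\qquad u\ge 0.
$$
If $r=(1+u)(1+u')$, then $(1+2u)(1+2u')=2r-1+2uu'$, and
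$$
\frac{2uu'}{2r-1}\le\min\{1,u^2\}+\min\{1,u'^2\}.
$$
Hence $r^2\le(2r-1)\Psi(u)\Psi(u')$.

Let $\psi(\ell)=\prod_{\ell'\ge\ell}\Psi(1/(\ell'+\varepsilon))$. Then
$$
1\le\psi(\ell)\le\psi(0)\le\frac3\varepsilon\prod_{\ell'\ge1}(1+\ell'^{-2})^2\le\frac{42}\varepsilon .
$$
Consider $W_j=(\Lambda_j^g)^2\prod_{c\in g}\psi(\ell_c(j+1))$. When token $j$ enters a cell $c\in g$, the corresponding factor is divided by $\Psi(1/(\ell_c(j)+\varepsilon))$. The preceding inequalities give
$$
\mathbb E_j\frac{W_j}{W_{j-1}}\le\mathbb E_j\frac{2r_j^g(x_j)-1}{(\bar r_j^g)^2}=\frac{2\bar r_j^g-1}{(\bar r_j^g)^2}\le1 .
$$
So $\mathbb E(\Lambda_N^g)^2\le W_0\le(42/\varepsilon)^3$, and Doob's inequality finishes the proof. ∎

*Proof of Lemma 3.6.* Put $y_g=S_gf(z)-Sf(z)=\operatorname{Cov}(f(x),\Lambda^g_N)$ and $Y_j=\sum_gw_gy_g\Lambda_j^g$. Then
$$
\sum_gw_gy_g^2=\operatorname{Cov}(f(x),Y_N).
$$
By Cauchy–Schwarz, it suffices to show that $\operatorname{Var}Y_N\le CA\varepsilon^{-7}\sum_gw_gy_g^2$.

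Given $x_{<j}$, the variable $Y_j$ differs by a constant from
$$
\sum_gw_gy_g\Lambda^g_{j-1}\,\frac{r_j^g(x_j)-1}{\bar r_j^g}.
$$
We bound its conditional variance by the second moment of this sum, and add over $j$. Using (6), $\bar r_j^g\ge1$, and the fact that $(j,x_j)$ lies in three cells,
$$
\operatorname{Var}Y_N\le\frac{48}{\varepsilon^4}\,\mathbb E\sum_j\sum_{c\ni(j,x_j)}\frac1{b_c(j)^2}\Big(\sum_{g:\ c\in g,\ i(g)>j}w_g|y_g|\Lambda_*^g\Big)^2. \tag{7}
$$

For $c\in g$, put $\sigma_{g,c}=1+s_c(i(g))$. For fixed $c$, the moves with $\sigma_{g,c}\le t$ have total weight at most $2At$. Indeed, there are none if $t<1$. Otherwise, if $i$ is their smallest token index, then (3) bounds their weight by $A(1+s_c(i-1))\le A(t+1)$.

Every move in the inner sum of (7) has $\sigma_{g,c}\le b_c(j)$. Writing $\sigma^{-1/2}=\frac12\int_\sigma^\infty t^{-3/2}dt$, we obtain
$$
\sum_{g:\ c\in g,\ i(g)>j}w_g\sigma_{g,c}^{-1/2}\le A\int_0^\infty t^{-3/2}\min\{t,b_c(j)\}\,dt=4A\sqrt{b_c(j)} .
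$$
Apply Cauchy–Schwarz in (7) with these weights, and exchange the sums:
$$
\operatorname{Var}Y_N\le\frac{192A}{\varepsilon^4}\,\mathbb E\sum_gw_gy_g^2(\Lambda_*^g)^2\sum_{c\in g}\sigma_{g,c}^{1/2}\sum_{j<i(g):\ (j,x_j)\in c}b_c(j)^{-3/2}.
$$
In the last sum $b_c(j)\ge\ell_c(j)+\sigma_{g,c}$, and the values $\ell_c(j)$ are distinct nonnegative integers. That sum is therefore at most
$$
\sum_{\ell\ge0}(\ell+\sigma_{g,c})^{-3/2}\le3\sigma_{g,c}^{-1/2}.
$$
So the sum over $c\in g$ is at most 9, and Lemma A.1 gives the required bound. ∎

## Appendix B: The Constrained Poincaré Inequality

We prove Lemma 3.7. All expectations refer to $q$. Let $\mathbb E^i$ and $\operatorname{Cov}^i$ integrate over $z_{>i}$ only. Put $\Delta_i=\mathbb E^iF-\mathbb E^{i-1}F$, so that $\operatorname{Var}F=\sum_i\mathbb E\Delta_i^2$.

*Inserting the constraints.* For a document or word cell, define the event
$$
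T_{c,i}=\{\mu_c(i)\ge240,\ s_c(i)\le\mu_c(i)/2\}.
$$
It contains the event that $c$ is depleted at $i$. Chernoff's bound gives $q(T_{c,i})\le e^{-\mu_c(i)/8}$. Hence $\chi=\chi_{i,k}\chi_{i,k'}$ has mean at least $1-4e^{-30}\ge1/2$.

Write $F^k=F(z^{i\to k})$ and $G=F^k-F^{k'}$. From $\mathbb E^i\chi\cdot\mathbb E^iG=\mathbb E^i[\chi G]-\operatorname{Cov}^i(\chi,G)$, we get
$$
(\mathbb E^iG)^2\le8\,\mathbb E^i[\chi G^2]+16\operatorname{Cov}^i(\chi,F^k)^2+16\operatorname{Cov}^i(\chi,F^{k'})^2 .
$$
Now $\mathbb E\Delta_i^2=\frac12\sum_{k\ne k'}q_i(k)q_i(k')\,\mathbb E(\mathbb E^iG)^2$. Summing over $i$ gives
$$
\operatorname{Var}F\le4\mathcal E(F)+16\mathcal R,\qquad \mathcal R=\sum_i\mathbb E\sum_{k'\ne z_i}q_i(k')\operatorname{Cov}^i(\chi_{i,z_i}\chi_{i,k'},F)^2. \tag{8}
$$

*Bounding one covariance.* Fix $i$, $z_{\le i}$ and $k'$. The indicator $\chi=\chi_{i,z_i}\chi_{i,k'}$ involves four cells. For $j>i$, let $\chi^{(j)}$ be the same indicator with token $j$ omitted from the counts $s_c(i)$, leaving $\mu_c(i)$ unchanged. It does not depend on $z_j$, so $\mathbb E^i[\chi^{(j)}\Delta_j]=0$. Therefore
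$$
\operatorname{Cov}^i(\chi,F)=\sum_{j>i}\mathbb E^i\big[(\chi-\chi^{(j)})\Delta_j\big].
$$

If $\chi\ne\chi^{(j)}$, then one of the four cells contains $(j,z_j)$, has $\mu_c(i)\ge240$, and has $s_c(i)<\mu_c(i)/4+1$. For this cell $T_{c,i}$ holds. Thus
$$
|\operatorname{Cov}^i(\chi,F)|\le\sum_c\mathbb E^i\Big[\mathbf 1_{T_{c,i}}\sum_{j>i:\ (j,z_j)\in c}|\Delta_j|\Big],
$$
where $c$ ranges over the four cells.

The inner sum has $s_c(i)$ terms. With $\delta=120e^{-15}$,
$$
\mathbb E[\mathbf 1_{T_{c,i}}s_c(i)]\le\tfrac12\mu_c(i)\,e^{-\mu_c(i)/8}\,\mathbf 1\{\mu_c(i)\ge240\}\le\delta e^{-\mu_c(i)/16}.
$$
Put $Q_c=\sum_{j:(j,z_j)\in c}\Delta_j^2$. By Cauchy–Schwarz,
$$
\operatorname{Cov}^i(\chi,F)^2\le4\delta\sum_ce^{-\mu_c(i)/16}\,\mathbb E^i[\mathbf 1_{T_{c,i}}Q_c].
$$

*Summing the covariances.* Let $q_i(c)$ be the probability that $(i,z_i)\in c$. Two of the four cells contain $(i,z_i)$, and two contain $(i,k')$. Summing now over all document and word cells,
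$$
\mathcal R\le4\delta\,\mathbb E\sum_cQ_c\sum_i\big(q_i(c)+\mathbf 1\{(i,z_i)\in c\}\big)\,e^{-\mu_c(i)/16}\,\mathbf 1_{T_{c,i}} .
$$
We bound the two parts of the inner sum for every $z$.

- Since $\mu_c(i-1)-\mu_c(i)=q_i(c)\le1$, the first part is at most $e^{1/16}\int_0^\infty e^{-t/16}dt<18$.
- On $T_{c,i}$ we have $\mu_c(i)\ge2s_c(i)$, and the tokens occupying $c$ have distinct values of $s_c(i)$. So the second part is at most $\sum_{s\ge0}e^{-s/8}<9$.

Each token occupies one document cell and one word cell, so $\mathbb E\sum_cQ_c=2\operatorname{Var}F$. It follows that
$$
16\mathcal R\le3456\,\delta\operatorname{Var}F\le\tfrac12\operatorname{Var}F .
$$
Substituting this into (8) gives $\operatorname{Var}F\le8\mathcal E(F)$. ∎

## References

[1] D. M. Blei, A. Y. Ng and M. I. Jordan, "Latent Dirichlet allocation," *Journal of Machine Learning Research*, 2003.

[2] T. L. Griffiths and M. Steyvers, "Finding scientific topics," *Proceedings of the National Academy of Sciences*, 2004.

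[3] D. Newman, A. Asuncion, P. Smyth and M. Welling, "Distributed algorithms for topic models," *Journal of Machine Learning Research*, 2009.

[4] M. Magnusson, L. Jonsson, M. Villani and D. Broman, "Sparse partially collapsed MCMC for parallel inference in topic models," arXiv:1506.03784.

[5] A. Terenin, M. Magnusson, L. Jonsson and D. Draper, "Pólya urn latent Dirichlet allocation: a doubly sparse massively parallel sampler," arXiv:1704.03581.

[6] J. S. Liu, "The collapsed Gibbs sampler in Bayesian computations with applications to a gene regulation problem," *Journal of the American Statistical Association*, 1994.

[7] F. Ascolani, P. Manildo and G. Zanella, "A fast non-reversible sampler for Bayesian mixture models," arXiv:2510.03226.

[8] X. Mak and J. P. Hobert, "Extensions of the solidarity principle of the spectral gap for Gibbs samplers to their blocked and collapsed variants," arXiv:2601.06745.

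[9] J. Gaitonde and E. Mossel, "Comparison theorems for the mixing times of systematic and random scan dynamics," arXiv:2410.11136.

[10] Y. Kwon, "Cost comparisons for random and deterministic scans in component-wise Markov chains," arXiv:2610.01121.

[11] A. Anshu, I. Arad and T. Vidick, "Simple proof of the detectability lemma and spectral gap amplification," *Physical Review B*, 2016.

[12] G. O. Roberts and J. S. Rosenthal, "Surprising convergence properties of some simple Gibbs samplers under various scans," *International Journal of Statistics and Probability*, 2015.

[13] J. Jonasson, "Fast mixing for latent Dirichlet allocation," arXiv:1701.02960.

[14] J. Jonasson, "Slow mixing for latent Dirichlet allocation," *Statistics & Probability Letters*, 2017.

[15] F. Martinelli and C. Toninelli, "Towards a universality picture for the relaxation to equilibrium of kinetically constrained models," arXiv:1701.00107.

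[16] J. Gao, "Quantum union bounds for sequential projective measurements," *Physical Review A*, 2015.

[17] T. J. Lyons and W. Zheng, "A crossing estimate for the canonical process on a Dirichlet space and a tightness result," *Astérisque*, 1988.

[18] P. Diaconis, "Applications of non-commutative Fourier analysis to probability problems," *École d'Été de Probabilités de Saint-Flour XV–XVII*, Springer, 1988.

[19] L. Saloff-Coste and J. Zúñiga, "Refined estimates for some basic random walks on the symmetric and alternating groups," *ALEA*, 2008.
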